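# Angluin's theorem for behaviorally correct identification of indexed families of r.e. sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Jongh and Kanazawa (1996) characterized the indexed families of r.e. languages on which a recursive learner can converge to one correct grammar. We extend their theorem to behaviorally correct identification and to every level of vacillatory identification. In the behaviorally correct case, the telltale sets must be computable from $\mathbf{0}''$, and a system of inference rules replaces the warning sets. We show that both changes are forced. We also characterize class-comprising conservative identifiability, a case they left open.

## 1 Introduction

In Gold's (1967) model of inductive inference, a learner reads the elements of a language and has to settle on a grammar for it. Angluin (1980) showed that, for indexed families of recursive languages, this is possible exactly when finite 'telltale' subsets of the languages can be effectively enumerated. De Jongh and Kanazawa (1996) carried her theorem over to indexed families of r.e. languages. There the learner cannot test a conjecture against the data, so their condition also asks for 'warning' sets, whose appearance shows that a conjecture is wrong.

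Both theorems require convergence to a single grammar. This excludes simple families such as $\{K\cup\{x\}\mid x\in\mathbf N\}$, where $K$ is the halting set, although a learner that conjectures $K$ together with the data is right from some point on. Such a learner is called *behaviorally correct* (Case and Lynes 1982, Osherson and Weinstein 1982). Between the two criteria lies the hierarchy of *vacillatory* identification, where finitely many correct grammars may recur (Case 1999).

For indexed families of recursive languages, Baliga, Case, and Jain (1999) proved that behaviorally correct identifiability is equivalent to the mere existence of telltale sets. For r.e. languages we know of no characterization of this kind. Beros (2014) showed that the property is $\Sigma^0_5$-complete, using a description in terms of learners and their behavior on $\Delta^0_2$ texts. Ambos-Spies, Badaev, and Goncharov (2011) showed that it is independent of a natural condition on numberings. The recent telltale theorems of Charikar, Pabbaraju, and Tewari (2025) and of Cipriani, Ritter, and San Mauro (2026) concern learners that need not be recursive, for which the problem of testing conjectures does not arise.

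This paper gives the missing characterization (Theorem 13). Telltale sets must be computable from $\mathbf 0''$, and the family must have what we call a *rule system*. The theorem has a version for arbitrary classes of r.e. languages. Its consequences include an extension of Baliga, Case, and Jain's theorem to r.e. families with warning sets, and a theorem on the removal of finitely many errors. We then characterize each level of the vacillatory hierarchy, the lowest level being de Jongh and Kanazawa's theorem, and we answer their question about conservative learners. Finally, we show that behaviorally correct identifiability cannot be characterized by supplying their condition with stronger oracles, even if rules are allowed in place of warning sets.

## 2 Preliminaries

For recursion theory we follow Rogers 1967. $W_e$ is the $e$-th r.e. set. If $X$ is an r.e. set given by an index, $X[s]$ is the finite part of $X$ enumerated in $s$ steps, with $X[0]=\emptyset$. Finite sets are given by canonical codes. The pairing function is increasing in each argument.

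The letters $\sigma,\tau$ range over finite sequences of numbers and pause symbols $\#$. We write $\mathrm{lh}(\sigma)$ for the length of $\sigma$, $\mathrm{rng}(\sigma)$ for the set of numbers in it, and $\sigma\tau$ for concatenation. We say that $\sigma$ is *over* $X$ if $\mathrm{rng}(\sigma)\subseteq X$. 'Almost all' means all but finitely many.

### 2.1 Limiting recursive functions and the second jump

A total function is *limiting recursive* if it is the pointwise limit of a recursive sequence of functions, or equivalently, if it is recursive in $\mathbf 0'$. The oracle $\mathbf 0''$ decides $\Pi^0_2$ predicates, and the sets r.e. in $\mathbf 0''$ are the $\Sigma^0_3$ sets. The sets $\{e\mid W_e\text{ is infinite}\}$ and $\{e\mid W_e=\mathbf N\}$ are $\Pi^0_2$-complete. So every $\Sigma^0_3$ set has the form $\{x\mid\exists y\,(W_{G(x,y)}\text{ is infinite})\}$ with $G$ recursive.

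If a $\Pi^0_2$-complete set is r.e. in $X$, then $X$ computes $\mathbf 0''$. Indeed, all $\Pi^0_2$ sets are then r.e. in $X$. In particular $X$ computes $K$, so all $\Sigma^0_2$ sets are r.e. in $X$ as well.

### 2.2 Indexed families

A class $\mathcal L=\{L_i\mid i\in\mathbf N\}$ is an *indexed family of r.e. languages* if the relation $x\in L_i$ is r.e. If the relation is recursive, $\mathcal L$ is an *indexed family of recursive languages*. Repetitions are allowed.

### 2.3 Criteria of identification

A *text* for $L$ is an infinite sequence $t$ of numbers and pauses in which exactly the elements of $L$ occur. Its initial segment of length $n$ is $\bar t_n$. Pauses give the empty language a text, and make no difference for other languages.

A *learning function* is a total function $\varphi$ from finite sequences to numbers, where the output $e$ stands for $W_e$. Let $b$ be a positive integer or $*$, and read 'at most $*$' as 'finitely many'. We consider two requirements on $\varphi$ and a text $t$ for $L$.

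(Fex$_b$) There is a set $S$ of at most $b$ indices for $L$ such that $\varphi(\bar t_n)\in S$ for almost all $n$.

(BC) $W_{\varphi(\bar t_n)}=L$ for almost all $n$.

The function $\varphi$ *Fex$_b$-identifies* or *BC-identifies* $\mathcal L$ if the requirement holds on every text for every member of $\mathcal L$. Gold's criterion is Fex$_1$, also written Ex. 'Identifiable' will mean identifiable by a recursive function unless an oracle is mentioned.

Conjectures may be arbitrary r.e. sets. This is *class-comprising* learning, sense (C) in de Jongh and Kanazawa 1996. For the effect of restricting the conjectures, see Jain, Stephan, and Ye 2009.

## 3 Telltale sets and warning sets

We first state the results that we are going to extend.

**Definition 1** A finite set $D\subseteq L$ is a *telltale set* for $L$ in $\mathcal L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. A *telltale function* for $\mathcal L=\{L_i\mid i\in\mathbf N\}$ maps each $i$ to a telltale set for $L_i$ in $\mathcal L$.

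Any finite subset of $L$ that includes a telltale set for $L$ is itself one.

**Theorem 2** *Let $\mathcal L$ be an indexed family of recursive languages.*

(i) **(Angluin)** *$\mathcal L$ is Ex-identifiable if and only if it has a limiting recursive telltale function.*

(ii) **(Baliga, Case, and Jain)** *$\mathcal L$ is BC-identifiable if and only if each of its members has a telltale set.*

A telltale set for $L$ deals with the proper subsets of $L$. In the r.e. case, the languages that are not subsets of $L$ need separate treatment.

**Definition 3** Let $D$ be a finite subset of $L$. A set $E$ of finite sets is a *collection of warning sets for $L$ above $D$* in $\mathcal L$ if

(i) no member of $E$ is a subset of $L$, and

(ii) every $L'\in\mathcal L$ with $D\subseteq L'$ and $L'\not\subseteq L$ includes a member of $E$.

The following is Theorem 14 of de Jongh and Kanazawa 1996.

**Theorem 4 (de Jongh and Kanazawa)** *An indexed family of r.e. languages $\mathcal L=\{L_i\mid i\in\mathbf N\}$ is Ex-identifiable if and only if there are limiting recursive functions $\delta$ and $\varepsilon$ such that, for every $i$, $D_i=\delta(i)$ is a telltale set for $L_i$ and $E_i=W_{\varepsilon(i)}$ is a collection of warning sets for $L_i$ above $D_i$.*

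The necessity proofs for these theorems rest on the locking sequence argument of Blum and Blum (1975). We need it for several criteria, so we state it in a general form.

**Lemma 5** *Let $P_0,P_1,\ldots$ be sets of finite sequences. Suppose that for every text $t$ for $L$ there is a $k$ such that $\bar t_n\in P_k$ for almost all $n$. Then there are a $k$ and a $\sigma$ over $L$ such that $\sigma\tau\in P_k$ for all $\tau$ over $L$.*

PROOF. Suppose not, and build a sequence in steps. At step $\langle k,m\rangle$, extend the current sequence to a sequence over $L$ that is not in $P_k$, and then append the next term of a fixed text for $L$. The result is a text for $L$ with infinitely many initial segments outside each $P_k$, a contradiction. ⊣

Call $\sigma$ a *BC-locking sequence* for $\varphi$ and $X$ if $\sigma$ is over $X$ and $W_{\varphi(\sigma\tau)}=X$ for all $\tau$ over $X$. For recursive $\varphi$ and $X=W_e$, this is a $\Pi^0_2$ property of $\sigma$ and $e$.

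Suppose $\varphi$ BC-identifies $\mathcal L$. By Lemma 5, every member of $\mathcal L$ has a BC-locking sequence. Moreover, if $\sigma$ is BC-locking for $X$, then

$$L\in\mathcal L\ \wedge\ \mathrm{rng}(\sigma)\subseteq L\subseteq X\ \rightarrow\ L=X,\tag{1}$$

as one sees by running $\varphi$ on a text for $L$ that begins with $\sigma$.

## 4 Angluin's theorem for behaviorally correct identification

One might hope to characterize BC-identifiability by allowing stronger oracles for $\delta$ and $\varepsilon$ in Theorem 4. But r.e. collections of warning sets need not exist at all, as a familiar family shows (Osherson, Stob, and Weinstein 1986).

**Example 6** The family $\{K\cup\{x\}\mid x\in\mathbf N\}$ is BC-identified by conjecturing $K\cup\mathrm{rng}(\sigma)$. Let $E$ be a collection of warning sets for $K$ above some finite $D\subseteq K$. Then $x\notin K$ if and only if some member of $E$ is a subset of $K\cup\{x\}$. Hence $E$ is not r.e.

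The learner in this example never finds out that the data lie outside $K$. It draws conclusions that do no harm if the target is $K$ and that suffice if the target is another language. We make this the basis of our condition.

**Definition 7** A *rule* is a pair $F\Rightarrow x$, where $F$ is a finite set and $x$ is a number. Let $R$ be a set of rules.

(i) A set $X$ is *closed* under $R$ if $x\in X$ whenever $F\subseteq X$ and $F\Rightarrow x$ is in $R$. The least closed superset of $X$ is $\mathrm{cl}(R,X)$.

(ii) $R$ *spans* $L$ if $L\subseteq\mathrm{cl}(R,F)$ for some finite $F\subseteq L$.

If $R$ is r.e. and $F$ is finite, then $\mathrm{cl}(R,F)$ is r.e., uniformly. In (ii) the closure may be much larger than $L$. In particular, a warning set can be treated as a premise from which everything follows. Put

$$R(L,E)=\{\emptyset\Rightarrow x\mid x\in L\}\cup\{F\Rightarrow x\mid F\in E,\ x\in\mathbf N\}.\tag{2}$$

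If $E$ is a collection of warning sets for $L$ above $D$, then $L$ is closed under $R(L,E)$, and $R(L,E)$ spans every member of $\mathcal L$ that includes $D$.

**Definition 8** A *rule system* for a class $\mathcal L$ is a uniformly r.e. family of sets of rules $R_D$, indexed by the finite sets $D$, such that for every $L\in\mathcal L$:

(i) $L$ is closed under $R_D$ for some finite $D\subseteq L$;

(ii) $R_D$ spans $L$ for every finite $D\subseteq L$.

In Example 6, we may take every $R_D$ to be $\{\emptyset\Rightarrow x\mid x\in K\}$. A rule system does not by itself make a class identifiable. We will see that every indexed family of recursive languages has one.

The next lemma makes rule systems easier to construct.

**Lemma 9** *Let $C_0,C_1,\ldots$ be a recursive sequence of finite sets, and $Q_0,Q_1,\ldots$ a uniformly r.e. sequence of sets of rules. Suppose that each $L\in\mathcal L$ is spanned by $Q_k$ whenever $C_k\subseteq L$, and is closed under $Q_k$ for at least one such $k$. Then $\mathcal L$ has a rule system in which each $L\in\mathcal L$ is closed under $R_D$ for all sufficiently large finite $D\subseteq L$, that is, for all those including a certain finite subset of $L$.*

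PROOF. Put $F\Rightarrow x$ into $R_D$ if

$$F\not\subseteq D\ \wedge\ \forall k<|D|\,\big(C_k\subseteq D\rightarrow x\in\mathrm{cl}(Q_k,F)\big).$$

This condition is r.e. A finite $L$ is spanned by every set of rules. It is closed under $R_L$, because no premise in $R_L$ is a subset of $L$.

Let $L\in\mathcal L$ be infinite and let $D\subseteq L$ be finite. There is a finite $F\subseteq L$ such that $F\not\subseteq D$ and $L\subseteq\mathrm{cl}(Q_k,F)$ for each $k<|D|$ with $C_k\subseteq D$. Then $R_D$ contains $F\Rightarrow x$ for all $x\in L$, so it spans $L$.

Finally, choose $k$ such that $C_k\subseteq L$ and $L$ is closed under $Q_k$. Suppose $C_k\subseteq D$ and $|D|>k$. If $F\Rightarrow x$ is in $R_D$ and $F\subseteq L$, then $x\in\mathrm{cl}(Q_k,F)\subseteq L$. So $L$ is closed under $R_D$. ⊣

A rule system can be extracted from a learner that does considerably less than BC-identify the class.

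**Lemma 10** *Let $\varphi$ be recursive. Suppose that for every $L\in\mathcal L$ and every text $t$ for $L$:*

(i) *$L-W_{\varphi(\bar t_n)}$ is finite for infinitely many $n$;*

(ii) *there is an $m$ such that $W_{\varphi(\bar t_n)}\subseteq L\cup\{x\mid x<m\}$ for almost all $n$.*

*Then $\mathcal L$ has a rule system as in Lemma 9.*

PROOF. For $k=\langle\sigma,m\rangle$, let $C_k=\mathrm{rng}(\sigma)$ and

$$Q_k=\{\mathrm{rng}(\tau)\Rightarrow x\mid \tau\text{ a finite sequence},\ x\ge m,\ x\in W_{\varphi(\sigma\tau)}\}.$$

Let $L\in\mathcal L$ and $C_k\subseteq L$. Applying (i) to a text that begins with $\sigma$, we get a $\tau$ over $L$ such that $\mathrm{cl}(Q_k,\mathrm{rng}(\tau))$ contains almost all of $L$. Adding the missing elements to $\mathrm{rng}(\tau)$ shows that $Q_k$ spans $L$.

By (ii) and Lemma 5, there are an $m$ and a $\sigma$ over $L$ such that $W_{\varphi(\sigma\tau)}\subseteq L\cup\{x\mid x<m\}$ for all $\tau$ over $L$. Then $L$ is closed under $Q_{\langle\sigma,m\rangle}$. So Lemma 9 applies. ⊣

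For the converse direction, we describe telltale sets without reference to an indexing.

**Definition 11** A *telltale table* for $\mathcal L$ is a set $T$ of pairs $(e,D)$, with $D$ finite, such that:

(i) if $(e,D)\in T$, then no $L\in\mathcal L$ satisfies $D\subseteq L\subsetneq W_e$;

(ii) for every $L\in\mathcal L$ there is a pair $(e,D)\in T$ with $D\subseteq L=W_e$.

A table will provide lower bounds for the target, and a rule system will provide upper bounds. The learner cannot tell which bounds are exact, so it combines them all. The pattern of unions and intersections in (3) below is adapted from the proof that behaviorally correct learners need not depend on the order of the data (see Doskoč and Kötzing 2020, who credit the idea to Sanjay Jain).

**Lemma 12** *A class with a $\Sigma^0_3$ telltale table and a rule system is BC-identifiable.*

PROOF. Let $T$ be the table. Call a number $c=\langle e,D,y\rangle$ a *candidate*, and write $e(c)$ for $e$. There are uniformly r.e. sets $V_c$ such that $(e,D)\in T$ if and only if $V_{\langle e,D,y\rangle}$ is infinite for some $y$. Say that $c=\langle e,D,y\rangle$ *fits* $\sigma$ if

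$$D\subseteq\mathrm{rng}(\sigma)\subseteq W_e\quad\text{and}\quad |V_c|\ge\mathrm{lh}(\sigma).$$

This relation is r.e. Let $t$ be a text for $L\in\mathcal L$.

CLAIM. Some candidate fits $\bar t_n$ for almost all $n$. If $c$ fits $\bar t_n$ for infinitely many $n$, then $W_{e(c)}=L$ and $c$ fits $\bar t_n$ for almost all $n$.

The first statement follows from Definition 11(ii). For the second, suppose $c=\langle e,D,y\rangle$ fits infinitely often. Then $V_c$ is infinite and $D\subseteq L\subseteq W_e$. So $(e,D)\in T$, and $L=W_e$ by Definition 11(i). Also, $c$ fits as soon as $D$ has appeared. This proves the claim.

Let $G_0,G_1,\ldots$ be a recursive list of all finite sets. Define

$$A_c(\sigma)=\begin{cases}W_{e(c)}&\text{if $c$ fits $\sigma$,}\\ \emptyset&\text{otherwise,}\end{cases}\qquad B_k(\sigma)=\begin{cases}\mathrm{cl}(R_{G_k},\mathrm{rng}(\sigma))&\text{if }G_k\subseteq\mathrm{rng}(\sigma),\\ \mathbf N&\text{otherwise.}\end{cases}$$

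These sets are uniformly r.e., so there is a recursive $\psi$ with

$$W_{\psi(\sigma)}=\bigcup_{c}\Big(A_c(\sigma)\cap\bigcap_{k\le c}B_k(\sigma)\Big).\tag{3}$$

We show that $W_{\psi(\bar t_n)}=L$ for almost all $n$.

For each $k$, we have $L\subseteq B_k(\bar t_n)$ for almost all $n$. This is trivial if $G_k\not\subseteq L$, and otherwise it holds because $R_{G_k}$ spans $L$. By the claim, there is a $c^*$ with $A_{c^*}(\bar t_n)=L$ for almost all $n$. The term of (3) for $c^*$ involves only finitely many $k$. Hence $L\subseteq W_{\psi(\bar t_n)}$ for almost all $n$.

For the other inclusion, choose $k^*$ such that $G_{k^*}\subseteq L$ and $L$ is closed under $R_{G_{k^*}}$. Once $G_{k^*}$ has appeared, $B_{k^*}(\bar t_n)\subseteq L$. From then on, all terms of (3) with $c\ge k^*$ are subsets of $L$. For each of the finitely many $c<k^*$, the claim gives $A_c(\bar t_n)\subseteq L$ for almost all $n$. Hence $W_{\psi(\bar t_n)}\subseteq L$ for almost all $n$. ⊣

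Our main theorem follows from these lemmas.

**Theorem 13** *An indexed family of r.e. languages $\mathcal L=\{L_i\mid i\in\mathbf N\}$ is BC-identifiable if and only if there are a function $\delta$ recursive in $\mathbf 0''$, mapping each $i$ to a finite set $D_i$, and a uniformly r.e. family of sets of rules $R_D$, satisfying:*

(i) *for all $i$, $D_i$ is a telltale set for $L_i$ in $\mathcal L$;*

(ii) *for all $i$, $L_i$ is closed under $R_{D_i}$;*

(iii) *for all $j$ and all finite $D\subseteq L_j$, $R_D$ spans $L_j$.*

*Equivalently, $\mathcal L$ is BC-identifiable if and only if it has a telltale function recursive in $\mathbf 0''$ and a rule system.*

PROOF. (⇒). Let the recursive function $\varphi$ BC-identify $\mathcal L$, and take the rule system given by Lemma 10. It satisfies (iii). Given $i$, search for a sequence $\sigma$ and a finite set $D$ such that $\sigma$ is BC-locking for $\varphi$ and $L_i$, $\mathrm{rng}(\sigma)\subseteq D\subseteq L_i$, and $L_i$ is closed under $R_D$.

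Such a pair exists, because $L_i$ has a BC-locking sequence and is closed under $R_D$ for all sufficiently large finite $D\subseteq L_i$. All three conditions are $\Pi^0_2$, so $\mathbf 0''$ can carry out the search. Let $D_i$ be the set found. Then (ii) holds by construction, and (i) follows from (1).

(⇐). Conditions (i)–(iii) give a telltale function recursive in $\mathbf 0''$ and a rule system, and we assume only this much. Let $G$ be recursive with $L_i=W_{G(i)}$. The set $\{(G(i),\delta(i))\mid i\in\mathbf N\}$ is a telltale table. It is r.e. in $\mathbf 0''$, hence $\Sigma^0_3$. Apply Lemma 12. ⊣

The assumption of an indexing can be dropped.

**Corollary 14** *For any class $\mathcal L$ of r.e. languages, the following are equivalent:*

(i) *$\mathcal L$ is BC-identifiable;*

(ii) *$\mathcal L$ has a rule system and a $\Sigma^0_3$ telltale table;*

(iii) *$\mathcal L$ has a rule system and is Ex-identifiable by a function recursive in $K$.*

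PROOF. Assume (i), with learner $\varphi$. Lemma 10 gives a rule system. The pairs $(e,\mathrm{rng}(\sigma))$ with $\sigma$ BC-locking for $\varphi$ and $W_e$ form a $\Sigma^0_3$ set, which is a telltale table by Lemma 5 and (1). So (i) implies (ii). The converse is Lemma 12.

Assume (ii). With oracle $K$, output $e(c)$ for the least $c\le\mathrm{lh}(\sigma)$ that fits $\sigma$, and $0$ if there is none. By the claim in Lemma 12, this function Ex-identifies $\mathcal L$.

Assume (iii), with learner $\psi$. Let $T$ consist of the pairs $(e,\mathrm{rng}(\sigma))$ such that $\sigma$ is over $W_e$ and $\psi(\sigma\tau)=e$ for all $\tau$ over $W_e$. The condition on $e$ and $\sigma$ is $\Pi^0_1$ in $K$, so $T$ is $\Sigma^0_3$. It is a telltale table by Lemma 5 and the argument for (1). ⊣

Thus the existence of a rule system is exactly what allows a learner to give up the halting oracle in exchange for behaviorally correct convergence. Gao, Jain, and Stephan (2013) prove a related exchange, between the oracle and conservative partial learning of classes of infinite sets.

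## 5 Classes with rule systems

Rule systems often exist for simple reasons. The ideals of a recursive Noetherian ring, for instance, are closed under the usual rules of generation and are spanned by them. A finite set of generators is a telltale set. So Theorem 13 includes Stephan and Ventsov's (2001) result that these ideals are BC-identifiable. We now give two more general sources of rule systems.

The first is the warning half of Theorem 4 taken alone. When it holds, telltale sets need only exist.

**Theorem 15** *Let $\mathcal L=\{L_i\mid i\in\mathbf N\}$ be an indexed family of r.e. languages. Suppose a limiting recursive function maps each $i$ to a finite $C_i\subseteq L_i$ and an r.e. index $e_i$ of a collection $E_i$ of warning sets for $L_i$ above $C_i$. Then $\mathcal L$ has a rule system, and $\mathcal L$ is BC-identifiable if and only if each of its members has a telltale set.*

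PROOF. Let $(C_i^s,e_i^s)$ be a recursive approximation to $(C_i,e_i)$. With $\langle i,s\rangle$ associate the finite set $C_i^s$ and a set of rules $Q_{i,s}$, enumerated as follows. Enumerate $R(L_i,W_{e_i^s})$ as in (2). If the approximation for $i$ changes after stage $s$, also enumerate $\emptyset\Rightarrow x$ for every $x$.

If there is a change, $Q_{i,s}$ spans every language. If there is none, then $C_i^s=C_i$ and $Q_{i,s}=R(L_i,E_i)$. In that case $Q_{i,s}$ spans every member of $\mathcal L$ that includes $C_i$, and $L_i$ is closed under it. So Lemma 9 gives a rule system.

Now let $D$ be finite with $C_i\subseteq D\subseteq L_i$. A language $L_j\supseteq D$ fails to be a subset of $L_i$ exactly when it includes a member of $E_i$. So $D$ is a telltale set for $L_i$ if and only if

$$\forall j\,\big(D\not\subseteq L_j\ \vee\ \exists F\in W_{e_i}\,(F\subseteq L_j)\ \vee\ L_j=L_i\big).$$

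This is $\Pi^0_2$ in $i$, $D$, and $e_i$. If telltale sets exist, $\mathbf 0''$ can therefore find them. Both directions now follow from Theorem 13. ⊣

For an indexed family of recursive languages, take $C_i=\emptyset$ and $E_i=\{\{x\}\mid x\notin L_i\}$. This gives Theorem 2(ii). The hypothesis also holds for families with non-recursive members. If $A$ and $B$ are disjoint r.e. sets and the sets $X_i$ are uniformly recursive, it holds for $L_i=A\cup(B\cap X_i)$, with $C_i=\emptyset$ and $E_i=\{\{x\}\mid x\in B-X_i\}$.

The second source is identification with finitely many errors.

**Theorem 16** *Let $\mathcal L$ be a class of r.e. languages. Suppose that some recursive function, on each text for each $L\in\mathcal L$, eventually stays within a finite set of indices for finite variants of $L$. Then $\mathcal L$ is BC-identifiable if and only if it has a $\Sigma^0_3$ telltale table. If $\mathcal L$ is an indexed family, it is BC-identifiable if and only if it has a telltale function recursive in $\mathbf 0''$.*

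PROOF. The function satisfies the hypotheses of Lemma 10. Apply Corollary 14 and Theorem 13. ⊣

Every class of graphs of recursive functions has the $\Pi^0_2$ telltale table consisting of the pairs $(e,\emptyset)$ such that $W_e$ is the graph of a total function. So Theorem 16 includes Steel's theorem that, for functions, Ex-identifiability with finitely many errors implies BC-identifiability (see Case and Smith 1983). That implication fails for languages (Case and Lynes 1982), and Theorem 16 says exactly when it fails.

Rule systems also have a meaning of their own in terms of learning. Say that $\varphi$ *approaches $\mathcal L$ from below* if, on each text for each $L\in\mathcal L$, almost all of its conjectures are subsets of $L$ and infinitely many equal $L$. Kleinberg and Wei (2025) show that every countable class of infinite languages can be approached from below by a function that need not be recursive. Rule systems characterize when a recursive function can do it.

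**Theorem 17** *A class of r.e. languages has a rule system if and only if some recursive function approaches it from below.*

PROOF. (⇐) is a case of Lemma 10.

(⇒). Applying Lemma 9 to the given system, we may assume that each $L\in\mathcal L$ is closed under $R_D$ for all sufficiently large finite $D\subseteq L$. Let $t$ be a text for $L$, and write $R^k$ for $R_{\mathrm{rng}(\bar t_k)}$. Call $k$ *good* if $L$ is closed under $R^k$. Almost all $k$ are good.

For $k\le n$, let $\ell(k,n)$ be the largest $m\le n$ such that $\mathrm{rng}(\bar t_n)$ is closed under $R^k[m]$. If $k$ is good, then $\ell(k,n)$ tends to infinity with $n$. Otherwise $\ell(k,n)$ is bounded, since a rule violated by $L$ is violated by $\mathrm{rng}(\bar t_n)$ for almost all $n$.

At time $n=\langle k,r\rangle$, let $k$ *act* if $\ell(k,n)>\ell(k,\langle k,r'\rangle)$ for all $r'<r$. Conjecture $\mathrm{cl}(R^k,\mathrm{rng}(\bar t_n))$ if $k$ acts, and $\emptyset$ otherwise. Each of the finitely many $k$ that are not good acts finitely often. So almost all conjectures are subsets of $L$. A good $k$ acts infinitely often, and almost all of its conjectures equal $L$ because $R^k$ spans $L$. ⊣

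By Corollary 14, a class is therefore BC-identifiable if and only if it is Ex-identifiable with oracle $K$ and can be approached from below without an oracle.

## 6 Vacillation, conservativity, and the limits of the condition

For the criteria between Ex and BC, and for conservative learners, warning sets remain the appropriate tool. We characterize these cases first. We then show that the two new features of Theorem 13 cannot be avoided.

### 6.1 Characterizations

In Theorem 4, the only member of $\mathcal L$ that includes $D_i$ and includes no warning set from $E_i$ is $L_i$. For vacillatory identification several languages may remain, provided that we have a short list of grammars covering them.

**Theorem 18** *Let $b$ be a positive integer or $*$. An indexed family of r.e. languages $\mathcal L=\{L_i\mid i\in\mathbf N\}$ is Fex$_b$-identifiable if and only if a limiting recursive function maps each $i$ to a finite set $D_i$, an index $e_i$ of an r.e. set $E_i$ of finite sets, and a set $S_i$ of at most $b$ numbers, satisfying:*

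(i) *$D_i\subseteq L_i$;*

(ii) *no member of $E_i$ is a subset of $L_i$;*

(iii) *if $D_i\subseteq L_j$ and no member of $E_i$ is a subset of $L_j$, then $L_j=W_e$ for some $e\in S_i$.*

PROOF. (⇒). We follow de Jongh and Kanazawa's argument, with a finite set of conjectures in place of one. Let the recursive function $\varphi$ Fex$_b$-identify $\mathcal L$. By Lemma 5, for each $i$ there are a $\sigma$ over $L_i$ and a set $S$ of at most $b$ numbers such that $\varphi(\sigma\tau)\in S$ for all $\tau$ over $L_i$. This is a conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, so $\mathbf 0'$ can find such a pair. Put

$$D_i=\mathrm{rng}(\sigma),\qquad S_i=S,\qquad E_i=\{\mathrm{rng}(\tau)\mid\varphi(\sigma\tau)\notin S\}.$$

Conditions (i) and (ii) are immediate. Under the hypothesis of (iii), take a text for $L_j$ that begins with $\sigma$. All conjectures from $\sigma$ on lie in $S$, and one of them must be correct.

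(⇐). Let $(D_i^n,e_i^n,S_i^n)$ be a recursive approximation. On input $\sigma$ of length $n$, find the least $i\le n$ such that $\mathrm{rng}(\sigma)$ includes $D_i^n$ and includes no member of $W_{e_i^n}[n]$. The *score* of $e$ is the largest $m\le n$ such that $W_e[n]$ and $\mathrm{rng}(\sigma)$ agree below $m$. Output the least $e\in S_i^n$ of maximal score. If there is no such $i$ or $e$, output $0$.

Consider a text for $L\in\mathcal L$. If $L$ includes $D_i$ and no member of $E_i$, then $i$ passes the test for almost all $n$. Otherwise $i$ fails it for almost all $n$. By (i) and (ii), some $i$ is of the first kind, and the learner's choice converges to the least one. By (iii), the corresponding $S_i$ contains an index for $L$. The score of an index for $L$ tends to infinity, and the score of any other index is bounded. So almost all outputs are indices for $L$ that lie in $S_i$. ⊣

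For $b=1$, condition (iii) with $j=i$ forces $S_i$ to consist of an index for $L_i$. The conditions are then equivalent to those of Theorem 4.

A learning function $\varphi$ is *conservative* if, for every $\sigma$ and every symbol $x$, $\varphi(\sigma x)\ne\varphi(\sigma)$ implies $\mathrm{rng}(\sigma x)\not\subseteq W_{\varphi(\sigma)}$. De Jongh and Kanazawa characterize conservative identifiability when the conjectures come from an indexing of the family itself. In their Section 6 they leave open the class-comprising case.

It turns out that one clause has to be added to Theorem 4, and that it concerns only finite sets. The idea that finite sets are the only obstacle comes from Kötzing and Palenta (2016). They show that conservative learners are as powerful as learners that never pass from a conjecture to a finite proper subset of it.

**Theorem 19** *An indexed family of r.e. languages $\mathcal L=\{L_i\mid i\in\mathbf N\}$ is Ex-identifiable by a conservative recursive function if and only if there are $\delta$ and $\varepsilon$ as in Theorem 4, and an r.e. set $P$ of finite sets, satisfying:*

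(i) *no member of $P$ belongs to $\mathcal L$;*

(ii) *for all $i$, every finite $F$ with $D_i\subseteq F\subsetneq L_i$ belongs to $P$.*

PROOF. (⇒). Let $\varphi$ be a conservative recursive function that Ex-identifies $\mathcal L$. Obtain $\delta$ and $\varepsilon$ from the proof of Theorem 18 with $b=1$. Then each $D_i$ is the range of some $\sigma$ with $W_{\varphi(\sigma)}=L_i$. The set

$$P=\{F\mid F\text{ is finite and }\exists\sigma\,(\mathrm{rng}(\sigma)\subseteq F\subsetneq W_{\varphi(\sigma)})\}$$

is r.e. and satisfies (ii). Suppose $\sigma$ witnesses $F\in P$. On a text for $F$ that begins with $\sigma$, the function $\varphi$ never abandons the wrong conjecture $\varphi(\sigma)$. So $F\notin\mathcal L$.

(⇐). Let $(D_i^s,e_i^s)$ be a recursive approximation to $(\delta(i),\varepsilon(i))$. A *guess* is a number $g=\langle i,s\rangle$. We write $D^g$ for $D_i^s$ and $E^g$ for $W_{e_i^s}$.

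The guess $g$ has *expired by stage $v$* if either $(D_i^u,e_i^u)\neq(D_i^s,e_i^s)$ for some $u$ with $s<u\le v$, or some member of $E^g[v]$ is a subset of $L_i[v]$. This is decidable and remains true as $v$ grows. A guess that never expires is *permanent*. For every $i$ there is a permanent guess $g=\langle i,s\rangle$, and every such guess has $D^g=D_i$ and $E^g=E_i$.

Let $H_g$ be the union of those sets $L_i[u]$ for which there is a $v\ge u$ such that:

- $g$ has not expired by stage $v$;
- $D^g\subseteq L_i[u]$;
- every $F$ with $D^g\subseteq F\subsetneq L_i[u]$ is in $P[v]$.

The sets $H_g$ are uniformly r.e. They have three properties.

(a) If $g=\langle i,s\rangle$ is permanent, then $H_g=L_i$. This follows from (ii).

(b) If $g$ has expired by stage $n$, then $H_g$ is a finite set computable from $g$ and $n$, and no $L\in\mathcal L$ satisfies $D^g\subseteq L\subsetneq H_g$. Indeed, only stages $v<n$ contribute, so $H_g$ is empty or is the largest contributing $L_i[u]$. Any such $L$ would then be in $P$, against (i).

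(c) If $g$ has not expired by stage $n$ and $F\in E^g[n]$, then $F\not\subseteq H_g$. Certainly $F\not\subseteq L_i[n]$, so $F\ne\emptyset$. If $L_i[u]$ contributes at stage $v$, then $g$ has not expired by $w=\max(v,n)$. Hence $F\not\subseteq L_i[w]$, and so $F\not\subseteq L_i[u]$. Since the contributing sets form a chain and $F$ is finite, (c) follows.

Let $n=\mathrm{lh}(\sigma)$. Say that $\sigma$ *refutes* $g$ in either of two cases:

- $g$ has expired by stage $n$, and $\mathrm{rng}(\sigma)\not\subseteq H_g$;
- $g$ has not expired by stage $n$, and $\mathrm{rng}(\sigma)$ includes a member of $E^g[n]$.

By (b) and (c), refutation is decidable and implies $\mathrm{rng}(\sigma)\not\subseteq H_g$. Call $g$ *available* at $\sigma$ if $g\le n$, $D^g\subseteq\mathrm{rng}(\sigma)$, $g$ has not expired by stage $n$, and $\sigma$ does not refute $g$.

The learner always holds a guess $g$ or a finite set $F$, and outputs a fixed index for $H_g$ or $F$ accordingly. It makes a choice on the empty sequence. It chooses again whenever the input refutes the guess it holds, or contains a number outside the finite set it holds. It chooses the least available guess if there is one, and $\mathrm{rng}(\sigma)$ otherwise. This learner is recursive and conservative.

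Consider a text for $L\in\mathcal L$, and a permanent guess $g^*$ with $H_{g^*}=L$. It is never refuted, so it is available from some point on. Every later choice is a guess $g\le g^*$. A refuted guess is never available again, since at every later time it has either expired or is still refuted. So there is a last choice.

If the last choice is a finite set, that set is $L$. If it is a guess $g=\langle i,s\rangle$, then $D^g\subseteq L$, and there are two cases.

CASE 1. $g$ is permanent. Since $g$ is never refuted afterwards, $L$ includes no member of $E_i$. So $L\subseteq L_i$ by Definition 3, and $L=L_i$ because $D_i$ is a telltale set. By (a), $H_g=L$.

CASE 2. $g$ expires. Since $g$ is never refuted afterwards, $L\subseteq H_g$. By (b), $H_g=L$. ⊣

### 6.2 Separations

We return to Theorem 13. The oracle $\mathbf 0''$ cannot be weakened. Nor can the bound on the telltale function be dropped, as it can in Theorems 2(ii) and 15.

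**Theorem 20**

(i) *There is a BC-identifiable indexed family of r.e. languages all of whose telltale functions compute $\mathbf 0''$.*

(ii) *There is an indexed family of r.e. languages that has a rule system and a telltale function, but is not BC-identifiable.*

PROOF. (i) We use Terwijn's family, Example 20 in de Jongh and Kanazawa 1996:

$$L_{2j}=\{\langle j,x\rangle\mid x\in\mathbf N\},\qquad L_{2j+1}=\{\langle j,x\rangle\mid\{0,\ldots,x\}\subseteq W_j\}.$$

A learner can conjecture $\emptyset$ until the first datum reveals $j$, and then choose between $L_{2j}$ and $L_{2j+1}$ by the scores used in Theorem 18. This BC-identifies the family. For any telltale function $\delta$, we have $W_j=\mathbf N$ if and only if $\delta(2j)\subseteq L_{2j+1}$. So a $\Pi^0_2$-complete set is r.e. in $\delta$, and $\delta$ computes $\mathbf 0''$.

(ii) Let $S=\{n\mid\exists y\,(W_{G(n,y)}\text{ is infinite})\}$ be $\Sigma^0_3$-complete. For $k=\langle y,p\rangle$, consider the statement

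$$W_{G(n,y)}\text{ is infinite and }\sum_{z<y}|W_{G(n,z)}|=p.$$

It holds for exactly one $k$ if $n\in S$, and for no $k$ otherwise. It is $\Pi^0_2$, so there are uniformly r.e. sets $V_{n,k}$ such that it holds exactly when $V_{n,k}$ is infinite. Let $\mathcal L$ consist of the languages

$$A_n=\{\langle n,0,k\rangle\mid k\in\mathbf N\}\cup\{\langle n,k+1,m\rangle\mid k\in\mathbf N,\ m<|V_{n,k}|\},$$

$$B_{n,k}=(A_n-\{\langle n,0,k\rangle\})\cup\{\langle n,k+1,m\rangle\mid m\le|V_{n,k}|\}.$$

They are uniformly r.e. Each $B_{n,k}$ differs from $A_n$ in at most two elements. So the learner that reads $n$ from the first datum and conjectures $A_n$ satisfies Lemma 10, and $\mathcal L$ has a rule system.

No member of $\mathcal L$ is a proper subset of $B_{n,k}$, since all other members with first coordinate $n$ contain $\langle n,0,k\rangle$. Also, $B_{n,k}\subsetneq A_n$ exactly when $V_{n,k}$ is infinite. Thus a finite $D\subseteq A_n$ is a telltale set for $A_n$ if and only if it contains $\langle n,0,k\rangle$ for every $k$ with $V_{n,k}$ infinite. There is at most one such $k$, so telltale sets exist.

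Given a telltale set for $A_n$, the oracle $\mathbf 0''$ decides whether $n\in S$ by testing finitely many $k$. Hence no telltale function is recursive in $\mathbf 0''$. By Theorem 13, $\mathcal L$ is not BC-identifiable. ⊣

Theorem 13 differs from Theorem 4 in a second respect. Condition (iii) concerns all the sets $R_D$, and not just those selected by $\delta$. A closer imitation of Theorem 4 would select one set of rules for each index.

**Definition 21** Let $(C_r,Q_r)$, for $r\in\mathbf N$, be the standard effective list of all pairs consisting of a finite set and an r.e. set of rules. A *local rule function* for $\mathcal L=\{L_i\mid i\in\mathbf N\}$ maps each $i$ to an $r$ such that $C_r\subseteq L_i$, $L_i$ is closed under $Q_r$, and $Q_r$ spans every member of $\mathcal L$ that includes $C_r$.

**Theorem 22**

(i) *There is an indexed family of r.e. languages that has a recursive telltale function and a local rule function recursive in $\mathbf 0''$, but has no rule system.*

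(ii) *There is a BC-identifiable indexed family of r.e. languages all of whose local rule functions compute $\mathbf 0''$.*

*Consequently, there are no oracles $X$ and $Y$ such that BC-identifiability of indexed families of r.e. languages is equivalent to having an $X$-recursive telltale function and a $Y$-recursive local rule function.*

PROOF. Call $Z(j,k)=\{\langle j,k,x\rangle\mid x\in\mathbf N\}$ a *column*, and let $U_j=\bigcup_kZ(j,k)$. Let $C$ be finite and $Q$ an r.e. set of rules. To *attack* $(C,Q)$ in a column $Z$ is to search for a finite $F\subseteq Z$ and a $y\in Z-F$ such that $y\in\mathrm{cl}(Q,C\cup F)$. The first $F$ found is the *result* of the attack. We use two facts.

- If $Q$ spans $C\cup Z$, the attack ends.
- If the attack ends with result $F$, then no set $A$ with $C\subseteq A$ and $A\cap Z=F$ is closed under $Q$.

(i) Let $(R^j_D)_D$, for $j\in\mathbf N$, be an effective list of all uniformly r.e. families of sets of rules. List the finite subsets of $U_j$ effectively as $D_{j,1},D_{j,2},\ldots$. For $k=1,2,\ldots$ in turn, attack $(D_{j,k},R^j_{D_{j,k}})$ in $Z(j,k)$, starting each attack when the previous one has ended. Let $A_j$ be the union of $Z(j,0)$ and all the results obtained. Let $\mathcal L$ consist of the sets $A_j$ and the sets $D_{j,k}\cup Z(j,k)$ for $k\ge1$.

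Each member of $\mathcal L$ includes a column that every other member meets in a finite set. So there are no proper inclusions, and $\emptyset$ is a telltale set for every member.

Each $A_j$ is recursive, because either all its attacks end or it is a finite variant of $Z(j,0)$. The other members are recursive as well. Given $i$, the oracle $\mathbf 0''$ can therefore find an r.e. index for the complement of $L_i$, since being such an index is a $\Pi^0_2$ property. The pairs $(\emptyset,R(L_i,\{\{x\}\mid x\notin L_i\}))$ then give a local rule function recursive in $\mathbf 0''$.

Suppose $(R^j_D)_D$ were a rule system for $\mathcal L$. By Definition 8(ii), all the attacks for $j$ end. But then $A_j$ is not closed under $R^j_D$ for any finite $D\subseteq A_j$, against Definition 8(i).

(ii) For $r<m$, let $Z_{j,m,r}=Z(j,\langle m,r\rangle+1)$. Let $F_{j,m,r}$ be the result of attacking $(C_r,Q_r)$ in this column, or $\emptyset$ if the attack never ends. Put

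$$A_j=Z(j,0)\ \cup\bigcup_{r<m}F_{j,m,r}\ \cup\bigcup_{r<m<|W_j|}Z_{j,m,r},$$

where the unions range over both $r$ and $m$. For each triple with $r<m\le|W_j|$ and $C_r\subseteq A_j$, put

$$B_{j,m,r}=\begin{cases}C_r\cup Z_{j,m,r}&\text{if }m=|W_j|,\\ A_j&\text{if }m<|W_j|.\end{cases}$$

These triples form an r.e. set. The sets $B_{j,m,r}$ are uniformly r.e., because in the second case $C_r\cup Z_{j,m,r}\subseteq A_j$. Let $\mathcal L$ consist of all the $A_j$ and $B_{j,m,r}$, indexed so that $L_{2j}=A_j$.

To identify $\mathcal L$, read $j$ from the first datum. On input $\sigma$ of length $n$, let $m=|W_j[n]|$. Conjecture $B_{j,m,r}$ for the least $r<m$ such that $C_r\subseteq A_j[n]$ and $\mathrm{rng}(\sigma)\subseteq C_r\cup Z_{j,m,r}$. If there is no such $r$, conjecture $A_j$.

If $W_j$ is infinite, the target and all these conjectures equal $A_j$. If $|W_j|=m$ is finite, the target is $A_j$ or some $B_{j,m,r}$. A text for $A_j$ eventually rules out every $r<m$, since $A_j$ includes $Z(j,0)$. A text for $B_{j,m,r}$ eventually admits $r$ and rules out every other $r'<m$. So $\mathcal L$ is BC-identifiable.

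Let $\rho$ be a local rule function and $r=\rho(2j)$. Suppose $|W_j|=m$ is finite and $r<m$. Since $C_r\subseteq A_j$, the set $C_r\cup Z_{j,m,r}$ belongs to $\mathcal L$. So $Q_r$ spans it, and the attack ends. Since $A_j\cap Z_{j,m,r}=F_{j,m,r}$, the set $A_j$ is not closed under $Q_r$, a contradiction. Thus $W_j$ is infinite if and only if $|W_j|>\rho(2j)$. A $\Pi^0_2$-complete set is therefore r.e. in $\rho$, and $\rho$ computes $\mathbf 0''$.

For the last assertion, suppose the condition with $X$ and $Y$ is necessary for BC-identifiability. By (ii), $Y$ computes $\mathbf 0''$. The family in (i) then satisfies the condition, but by Theorem 13 it is not BC-identifiable. ⊣

## 7 Conclusions

Theorems 13 and 18 give Angluin-type characterizations, for indexed families of r.e. languages, of Ex, of every Fex$_b$, and of BC. As long as the learner must settle on finitely many grammars, it needs warning sets that show when to abandon them. A behaviorally correct learner can do without such evidence. It needs a rule system and telltale sets computable from $\mathbf 0''$, and by Theorems 20(ii) and 22(i) neither requirement implies the other.

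We have not characterized BC-identification with conjectures restricted to the given indexing, or with a fixed positive bound on the number of errors. The unions and intersections in (3) can leave the family and can accumulate errors, so these cases seem to need a different construction.
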